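# A correlation-dependent convex order bound for a probability of failure, and its optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Kriging model, the posterior distribution of a probability of failure is that of the excursion volume $S_n$ of a Gaussian process. Bernard and Leduc bounded $S_n$ in the convex order by a variable $R_n$ that depends only on the marginals of the process. We construct a variable $R_n^\star$ such that $S_n\le_{cx}R_n^\star\le_{cx}R_n$ for every Gaussian posterior, and we prove three reverse inequalities. For given marginals and a given bound on the correlation operator, the construction is optimal up to a universal constant. For nonnegative correlations and marginals bounded away from 0 and 1, $R_n^\star$ determines $S_n$ in the convex order up to a constant dilation. The same is true, uniformly in the number of observations, for Matérn Kriging on quasi-uniform designs. There, the credible intervals become shorter than those of $R_n$ by a power of the number of observations.

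## 1 Introduction

Consider a product whose performance is computed by an expensive code $g:\mathbb X\to\mathbb R$, where $\mathbb X\subset\mathbb R^d$. The inputs follow a known distribution $\mathbf P$, and the product fails when the output exceeds a threshold $T$. Only $n$ runs of the code are available to estimate the failure probability $\mathbf P(g>T)$. Kriging describes what remains unknown about $g$ by a Gaussian process $\xi_n$. The posterior distribution of the failure probability is then that of
$$S_n=\int_{\mathbb X}\mathbf 1_{\xi_n(x)>T}\,\mathbf P(dx).$$
This distribution has no tractable form. Let $p_n(x)=\mathbb P(\xi_n(x)>T)$ and let $U$ be uniform on $[0,1]$. The main result of Bernard and Leduc [6, Proposition 4.1] is the convex order inequality
$$S_n\le_{cx}R_n=\int_{\mathbb X}\mathbf 1_{p_n(x)>U}\,\mathbf P(dx).\tag{1}$$
The variable $R_n$, introduced in [16], treats the Kriging errors as perfectly correlated. The credible intervals deduced from (1) therefore ignore all averaging between different parts of $\mathbb X$. So do the more recent intervals of Sorokin and Rao [19].

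Some information on the dependence has been used before. The variance of the sum gives Chebyshev-type bounds [4, 5]. Conditioning on a factor improves (1), but treats the residual errors as perfectly correlated [2, 11]. Laplace transforms can be bounded by the Gaussian Hölder inequality of Chen, Dafnis and Paouris [8], a form of the Brascamp–Lieb inequality. Passing from such a bound to the convex order has a cost, which Zhang [21] determined in the sub-Gaussian case.

We sharpen (1) to
$$S_n\le_{cx}R_n^\star\le_{cx}R_n^\ell\le_{cx}R_n .\tag{2}$$
Here the function $\ell$ measures the volume over which the errors are correlated, $R_n^\ell$ is an explicit function of $U$, and $R_n^\star$ results from optimizing over $\ell$. The choice $\ell\equiv1$ gives back (1). The proof of (2) combines the method of [8] with the entropy duality of [1, 7]. Most of our work goes into showing that (2) can be reversed up to constants, at all probability levels. To our knowledge, the bound and these converses are new.

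Section 2 fixes the notation. Section 3 constructs the new variables, and Section 4 states (2). Section 5 gives two reverse inequalities. Section 6 deals with credible intervals and gives the third one, for Matérn models. Section 7 concludes, and Section 8 contains the proofs.

## 2 The two existing estimators

### 2.1 Gaussian process model

Let $\xi_n$ be a measurable Gaussian process with mean $m_n$ and variance $\sigma_n^2$, and let $\mu_n=\mathbb E S_n=\mathbb E R_n$. Only the set $\mathbb X_n=\{0<p_n<1\}$ contributes to the randomness of $S_n$. We assume that $\mathbf P(\mathbb X_n)>0$, and integrals without a domain are taken over $\mathbb X_n$. For $x,y\in\mathbb X_n$, put
$$Z_x=\frac{\xi_n(x)-m_n(x)}{\sigma_n(x)},\qquad a_n(x)=\frac{m_n(x)-T}{\sigma_n(x)},\qquad B_x=\mathbf 1_{\xi_n(x)>T},\qquad \rho_n(x,y)=\mathbb E[Z_xZ_y].$$
Thus $p_n=\Phi(a_n)$, where $\Phi$ is the standard normal distribution function. We write $\tau_n=\min(p_n,1-p_n)$. The closed linear span $\mathcal G$ of the $Z_x$ carries the inner product $\langle v,v'\rangle=\mathbb E[vv']$. It is assumed separable, which holds for instance when the covariance is continuous.

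### 2.2 The convex order

One writes $Y\le_{cx}Y'$ when $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for all convex $\varphi$. For a bounded variable $Y$ and $\alpha\in[0,1]$, set
$$\Delta_Y(\alpha)=\int_{1-\alpha}^1F_Y^{-1}(u)\,du-\alpha\,\mathbb EY=\max\{\operatorname{Cov}(Y,\chi):0\le\chi\le1,\ \mathbb E\chi=\alpha\}.\tag{3}$$
The maximum is attained at a nondecreasing function of $Y$. For variables with equal means, $Y\le_{cx}Y'$ is equivalent to $\Delta_Y\le\Delta_{Y'}$ [18, Theorem 3.A.5]. Since
$$\Delta_{R_n}(\alpha)=\int\big(\min(\alpha,p_n)-\alpha p_n\big)\,d\mathbf P,$$
Inequality (1) amounts to bounding each $\operatorname{Cov}(\chi,B_x)$ by its largest possible value. We shall add a constraint that links these covariances.

## 3 A new estimator

### 3.1 Correlation volumes

**Definition 3.1.** A measurable function $\ell$ on $\mathbb X_n$, finite and positive almost everywhere, is a *correlation volume* if, for every bounded $f\ge0$,
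$$\iint\rho_n(x,y)f(x)f(y)\,\mathbf P(dx)\mathbf P(dy)\le\int\ell f^2\,d\mathbf P.\tag{4}$$

The constant $1$ is a correlation volume, and so is the largest eigenvalue of $\rho_n$ on $L^2(\mathbf P)$. The inequality $2f(x)f(y)\le f(x)^2+f(y)^2$ gives another one:
$$\ell(x)=\int\max(\rho_n(x,y),0)\,\mathbf P(dy).\tag{5}$$
By the Cauchy–Schwarz inequality, a sufficient condition for (4) is
$$\int\frac{\langle v,Z_x\rangle^2}{\ell(x)}\,\mathbf P(dx)\le1\quad\text{for every unit vector }v\in\mathcal G.\tag{6}$$

### 3.2 Construction

Let $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Two Bernoulli variables with parameters $\alpha,p$ and covariance $c$ have mutual information
$$I(\alpha,p,c)=\alpha\,\mathrm{kl}\Big(p+\frac c\alpha,p\Big)+(1-\alpha)\,\mathrm{kl}\Big(p-\frac c{1-\alpha},p\Big).$$

**Definition 3.2.** Let $\ell$ be a correlation volume and $\alpha\in(0,1)$. A measurable function $c$ is *feasible* if
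$$0\le c\le\min(\alpha,p_n)-\alpha p_n\qquad\text{and}\qquad\int\frac{I(\alpha,p_n,c)}{\ell}\,d\mathbf P\le H(\alpha).$$
Let $\Delta_n^\ell(\alpha)$ be the supremum of $\int c\,d\mathbf P$ over feasible $c$, and let $\Delta_n^\star=\inf_\ell\Delta_n^\ell$. Both functions are set to zero at $0$ and $1$. Define
$$R_n^\ell=\mu_n+(\Delta_n^\ell)'(U),\qquad R_n^\star=\mu_n+(\Delta_n^\star)'(U).$$

The supremum can be computed with the Plackett copula [17]:
$$C_\theta(\alpha,p)=\frac{s-\sqrt{s^2-4\theta(\theta-1)\alpha p}}{2(\theta-1)},\qquad s=1+(\theta-1)(\alpha+p).$$
Its limiting cases are $C_1(\alpha,p)=\alpha p$ and $C_\infty(\alpha,p)=\min(\alpha,p)$.

**Proposition 3.1.**

1. *The functions $\Delta_n^\ell$ and $\Delta_n^\star$ are concave and continuous. The variables $R_n^\ell$ and $R_n^\star$ take values in $[0,1]$, have mean $\mu_n$, and satisfy $\Delta_{R_n^\ell}=\Delta_n^\ell$ and $\Delta_{R_n^\star}=\Delta_n^\star$.*
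2. *For $t\in[0,\infty]$, put $c_t=C_{\exp(t\ell)}(\alpha,p_n)-\alpha p_n$ and $J(t)=\int I(\alpha,p_n,c_t)\,\ell^{-1}d\mathbf P$. If $J(\infty)\le H(\alpha)$, then $\Delta_n^\ell(\alpha)=\Delta_{R_n}(\alpha)$. Otherwise the equation $J(t)=H(\alpha)$ has a unique solution, and*
$$\Delta_n^\ell(\alpha)=\int c_t\,d\mathbf P<\Delta_{R_n}(\alpha).$$

Once $\ell$ is known, one therefore needs only single integrals with respect to $\mathbf P$ and one scalar equation.

## 4 A sharper convex order inequality

For a Borel set $E\subset\mathbb X$, write $S_n(E)=\int_EB_x\,\mathbf P(dx)$.

**Proposition 4.1 (main result).** *For every Gaussian process $\xi_n$ and every correlation volume $\ell$,*
$$S_n\le_{cx}R_n^\star\le_{cx}R_n^\ell\le_{cx}R_n.$$
*Moreover, $\Delta_{S_n(E)}\le\Delta_n^\star$ for every Borel set $E$.*

Since $I\le H(\alpha)$, the choice $\ell\equiv1$ gives $R_n^\ell=R_n$. For small $\ell$, Pinsker's inequality $I\ge2c^2/(\alpha(1-\alpha))$ and the Cauchy–Schwarz inequality give
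$$\Delta_n^\ell(\alpha)^2\le\tfrac12\,\alpha(1-\alpha)H(\alpha)\int\ell\,d\mathbf P.\tag{7}$$

**Remark 4.1.** The convex order is preserved by mixtures. Proposition 4.1 can thus be applied, with (5), conditionally on any variable given which $\xi_n$ is Gaussian. This covers random hyperparameters. It also refines the conditionally comonotonic bound of [11] for any linear factor.

## 5 Reverse inequalities

### 5.1 Given marginals and correlation volume

Fix $p_n$ and $\ell$. Let $W(\alpha)$ be the supremum of $\Delta_{S_n}(\alpha)$ over all Gaussian processes that have the exceedance probabilities $p_n$ and satisfy (4). This function describes the best convex order bound that depends only on $(p_n,\ell)$.

**Proposition 5.1.** *Assume that $\mathbf P$ has no atoms.*

1. *For all $p_n$ and $\ell$, we have $c_0\Delta_n^\ell\le W\le\Delta_n^\ell$, where $c_0=1/40000$.*
2. *If $\tau_n\ge\delta>0$ on $\mathbb X_n$, then for $0<\alpha\le1/2$,*
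$$W(\alpha)\ge\bigg[1-15\Big(\frac{1+\log(1/\delta)}{\log(1/\alpha)}\Big)^{1/4}\bigg]\Delta_n^\ell(\alpha).$$
*The same factor applies to $W(1-\alpha)$ and $\Delta_n^\ell(1-\alpha)$.*

Hence any variable that dominates $S_n$ for all these processes also dominates $\mu_n+c_0(R_n^\ell-\mu_n)$. By the second part, the bound is asymptotically exact in the tails, uniformly in $\ell$ and $\mathbf P$.

That truncated exponential bounds are nearly sharp for independent sums is a theme of [9, 12]. For independent signals about a binary state, information constraints appear as necessary conditions in [10].

### 5.2 A given process

We now compare $R_n^\star$ with $S_n$ itself. Put $z_\alpha=\Phi^{-1}(1-\alpha/2)$ and
$$K_n(z)=\sup_{v\in\mathcal G,\ \|v\|=1}\int\min\big(1,z\langle v,Z_x\rangle_+\big)\,\mathbf P(dx).$$

**Proposition 5.2.** *Assume that $\tau_n\ge\delta>0$ on $\mathbb X_n$. For every correlation function and $0<\alpha\le1/2$,*
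$$\frac\delta3\,\alpha K_n(z_\alpha)\le\sup_E\Delta_{S_n(E)}(\alpha)\le\Delta_n^\star(\alpha)\le18\,\alpha K_n(z_\alpha).\tag{8}$$
*The two middle terms may also be evaluated at $1-\alpha$. If $\rho_n\ge0$, the supremum is attained at $E=\mathbb X$, and therefore*
$$\mu_n+\frac\delta{54}(R_n^\star-\mu_n)\le_{cx}S_n\le_{cx}R_n^\star.$$

No stationarity or decay of correlations is required. For independent signs, (8) is the counterpart, for $\Delta$, of Montgomery-Smith's description of Rademacher sums by a $K$-functional [14].

## 6 Application to credible intervals

### 6.1 Improved intervals

By (3) and Proposition 4.1, for $\alpha,\beta\in(0,1)$ the interval
$$\bigg[\mu_n-\frac{\Delta_n^\ell(1-\alpha\beta)}{\alpha\beta}\ ,\ \mu_n+\frac{\Delta_n^\ell(\alpha(1-\beta))}{\alpha(1-\beta)}\bigg]\tag{9}$$
contains $S_n$ with probability at least $1-\alpha$. The same holds with $\Delta_n^\star$. This interval is always contained in that of [6], which is the case $\ell\equiv1$.

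For example, take $p_n\equiv1/2$, $\ell\equiv10^{-3}$, $\alpha=0.05$ and $\beta=1/2$. The interval of [6] is $[0,1]$, whereas (7) places (9) inside $[0.45,0.55]$.

### 6.2 Matérn models

In Kriging, $\rho_n$ usually changes sign and $\tau_n$ is not bounded below. A reverse inequality still holds under the following assumptions.

- We have $d\ge2$ and $\mathbb X=[0,1]^d$. The density of $\mathbf P$ is bounded above and below by positive constants.
- The prior is centered, with a fixed Matérn covariance of smoothness $\nu>0$.
- The designs are quasi-uniform. That is, with $h=n^{-1/d}$, every point of $\mathbb X$ is within $C_0h$ of the design, and design points are at least $h/C_0$ apart.
- The function $g$ belongs to $H^{\nu+d/2}(\mathbb R^d)\cap C^1(\mathbb R^d)$ and equals $T$ at some interior point of $\mathbb X$. Its gradient does not vanish on $\{g=T\}\cap\mathbb X$.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on these data.

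**Proposition 6.1.** *Let $\gamma=1-\min(\nu,1)/d$ and $L=\log(1/\alpha)$. For large $n$, uniformly in $0<\alpha\le1/2$,*
$$\Delta_{S_n}(\alpha)\asymp\Delta_n^\star(\alpha)\asymp\alpha\min\Big\{1,\ \big(Ln^{-1-2\nu/d}\big)^{1/3},\ \big(Ln^{-\gamma-2\nu/d}\big)^{1/2}\Big\}.$$
*The first two terms may also be evaluated at $1-\alpha$. Consequently, for some $c_*>0$ independent of $n$,*
$$\mu_n+c_*(R_n^\star-\mu_n)\le_{cx}S_n\le_{cx}R_n^\star.$$
*In contrast, $\int\tau_n\,d\mathbf P$ is of order $n^{-\nu/d}$, and so is $\Delta_{R_n}(\alpha)$ for each fixed $\alpha$.*

At a fixed level, the intervals of [6] and [19] thus have length of order $n^{-\nu/d}$. The new intervals are shorter by a factor of order $n^{\gamma/2}\ge n^{1/4}$. For $d=4$ and $\nu=3/2$, the values in the industrial study of [6], the rate improves from $n^{-3/8}$ to $n^{-3/4}$.

## 7 Conclusion and perspectives

One information constraint brings the correlation of the Kriging errors into (1). The resulting bound remains a function of a single uniform variable, and it loses only a constant factor in the three settings above.

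Unlike (1), our result needs a Gaussian or conditionally Gaussian posterior. The constants in the reverse inequalities have not been optimized, and we do not claim that $R_n^\star$ is comparable to $S_n$ for every process. Proposition 6.1 does not cover sequential designs. Extending it to them, and using $\Delta_n^\ell$ as a sampling criterion, are natural next steps.

## 8 Proofs

We drop the index $n$ from $p_n,a_n,\tau_n,\rho_n$. We write $\pi(dx)=\mathbf P(dx)/\ell(x)$ and $L=\log(1/\alpha)$.

Replacing $(\xi_n,T)$ by $(-\xi_n,-T)$ preserves $\rho$ and exchanges $\alpha$ with $1-\alpha$ in all the functions $\Delta$. It is therefore enough to prove the reverse inequalities for $\alpha\le1/2$. Since $H(\alpha)\le\alpha(L+1)$, every feasible $c$ satisfies
$$\int\mathrm{kl}(p+c/\alpha,p)\,d\pi\le L+1.\tag{10}$$

### Proof of Proposition 3.1

Both terms of $I$ are perspectives of convex functions, so $I$ is jointly convex in $(\alpha,c)$. The functions $H$ and $\min(\alpha,p)-\alpha p$ are concave in $\alpha$. Feasible pairs $(\alpha,c)$ thus form a convex set. It follows that $\Delta_n^\ell$ is concave, and so is the infimum $\Delta_n^\star$. Moreover,
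$$0\le\Delta_n^\star\le\Delta_n^\ell\le\Delta_{R_n}\le\min\big(\alpha(1-\mu_n),(1-\alpha)\mu_n\big).\tag{11}$$
These functions are therefore continuous, with nonincreasing derivatives in $[-\mu_n,1-\mu_n]$. This proves the first part.

The derivative $\partial_cI$ is the log odds ratio of the two Bernoulli variables, and $C_\theta$ is the joint probability for which the odds ratio is $\theta$. Hence $c_t$ maximizes $tc-I/\ell$ pointwise. In particular $I(\alpha,p,c_t)/\ell\le t$. So $J$ is finite, continuous and strictly increasing on $[0,\infty)$, and it tends to $J(\infty)$.

If $J(\infty)\le H(\alpha)$, then $c_\infty$ is feasible. Otherwise $J(t)=H(\alpha)$ for a unique finite $t>0$. For feasible $c$, the maximizing property gives
$$t\int c\,d\mathbf P-H(\alpha)\le t\int c_t\,d\mathbf P-J(t).$$
Thus $c_t$ is optimal. Finally, $c_t<c_\infty$ almost everywhere. ∎

### Proof of Proposition 4.1

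The following lemma is a version of [8, Theorem 1(i)] for a continuum of indicators, where the covariance condition is required only for nonnegative test functions. The proof is the usual semigroup argument in stochastic form (compare [13]).

**Lemma 8.1.** *Let $t$ be a bounded function of constant sign that vanishes outside $\{\ell\ge\varepsilon\}$ for some $\varepsilon>0$. Then*
$$\log\mathbb E\exp\int t(x)B_x\,\pi(dx)\le\int\log(1-p+pe^t)\,d\pi.$$

*Proof.* Let $u_x$ be the coordinate sequence of $Z_x$ in an orthonormal basis of $\mathcal G$. Take independent Brownian motions $W_k$, and set $W_x=\sum_ku_{x,k}W_k$. We may replace $Z_x$ by $W_x(1)$, since by Fubini's theorem this preserves the moments of the bounded variable $\int tB_x\,d\pi$. For $s<1$, define the martingale
$$N_x(s)=1+(e^{t(x)}-1)\,\Phi\Big(\frac{a(x)+W_x(s)}{\sqrt{1-s}}\Big).$$
It satisfies $dN_x=N_xv_x\,dW_x$, where $v_x$ has the sign of $t(x)$ and is uniformly bounded for $s\le s_1<1$. Put $V=\int v_xu_x\,\pi(dx)$. Itô's formula and the stochastic Fubini theorem give
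$$\int\log\frac{N_x(s_1)}{N_x(0)}\,\pi(dx)=\sum_k\int_0^{s_1}V_k\,dW_k-\frac12\int_0^{s_1}\!\!\int v_x^2\,\pi(dx)\,ds.$$
Applying (4) to $f=|v|/\ell$ gives $\|V\|^2\le\int v_x^2\,d\pi$. The exponential of the left side is thus at most an exponential martingale, and its expectation is at most 1. As $s_1\to1$, we have $N_x(s_1)\to e^{t(x)B_x}$, and bounded convergence concludes. ∎

Let $0\le\chi\le1$ with $\mathbb E\chi=\alpha\in(0,1)$, and put $c(x)=\operatorname{Cov}(\chi,B_x)_+$. Clearly $c\le\min(\alpha,p)-\alpha p$. For bounded $Y$, Jensen's inequality gives
$$\mathbb E[\chi Y]/\alpha\le\log\big(\mathbb E[\chi e^Y]/\alpha\big)\le\log\mathbb Ee^Y+L.$$
Take $Y=\int tB_x\,d\pi$, with $t\ge0$ as in Lemma 8.1 and supported in $\{c>0\}$. With $q=p+c/\alpha$, we obtain
$$\int\big(tq-\log(1-p+pe^t)\big)\,d\pi\le L.$$
Let $t$ increase to $\log\frac{q(1-p)}{p(1-q)}$ by truncation. By monotone convergence, $\int\mathrm{kl}(p+c/\alpha,p)\,d\pi\le L$. The same argument with $1-\chi$ and $t\le0$ gives
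$$\int\mathrm{kl}\Big(p-\frac c{1-\alpha},p\Big)d\pi\le\log\frac1{1-\alpha}.$$
Adding these two bounds with weights $\alpha$ and $1-\alpha$ shows that $c$ is feasible. Hence
$$\operatorname{Cov}(S_n(E),\chi)\le\int c\,d\mathbf P\le\Delta_n^\ell(\alpha)$$
for all $E$ and $\ell$. We conclude by (3) and (11). ∎

### Proof of Proposition 5.1

The upper bound is Proposition 4.1. For the lower bounds, fix $\alpha\le1/2$ and a feasible $c$. On $\{c>0\}$, put
$$y=c/\alpha,\qquad b^+=y/p,\qquad b^-=y/(1-p).$$
Then $y\le1$, $b^-\le1$ and $1+b^+\le1/\alpha$.

Let $\phi(u)=u\log u-u+1$ and $\psi_\pm(b)=\phi(1\pm b)/b$. The functions $\psi_\pm$ are continuous and increasing, with $\psi_-\le1$ and $\psi_+(b)\le\log(1+b)$. We have
$$\mathrm{kl}(p+y,p)=ys,\qquad\text{where }s=\psi_+(b^+)+\psi_-(b^-).$$
Consider a set $E\subset\{c>0\}$ on which $1+b^+\le M$, and parameters $\varepsilon\in(0,1]$ and $\theta\in(0,1)$. On $E$, we have $s\le s_0:=1+\log M$.

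▷ *A partition of $E$.* Classify the points of $E$ by the integers $i,k\ge0$ and $1\le l\le\lceil1/\varepsilon\rceil$ such that
$$\frac{\bar y}{1+\varepsilon}<y\le\bar y,\qquad\frac{\bar s}{1+\varepsilon}<s\le\bar s,\qquad(l-1)\varepsilon<\frac{\psi_+(b^+)}s\le l\varepsilon,$$
where $\bar y=(1+\varepsilon)^{-i}$ and $\bar s=s_0(1+\varepsilon)^{-k}$. By (10), each class $\mathcal C$ has finite $\pi$-measure. As $\pi$ has no atoms, $\mathcal C$ can be cut into at most $\pi(\mathcal C)+1$ cells of $\pi$-measure at most 1.

Denote the nonempty cells by $C_j$, and the suprema of $y,b^\pm$ on $C_j$ by $y_j,b_j^\pm$. For a cell of $\mathcal C$, we have $\psi_+(b_j^+)+\psi_-(b_j^-)\le(1+\varepsilon)\bar s$. On $\mathcal C$, we also have $\bar y\bar s\le(1+\varepsilon)^2ys$. Summing over the classes and using (10),
$$\begin{aligned}\Xi:=\sum_jy_j\big(\psi_+(b_j^+)+\psi_-(b_j^-)\big)&\le(1+\varepsilon)^3(L+1)+(1+\varepsilon)\lceil1/\varepsilon\rceil(1+1/\varepsilon)^2s_0\\&\le(1+\varepsilon)^3(L+1)+16s_0\varepsilon^{-3}.\end{aligned}\tag{12}$$

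▷ *A Gaussian process.* Cut $\mathbb X_n\setminus E$ into countably many further cells of $\pi$-measure at most 1. Attach independent uniform variables $U_j$ to all the cells, and set
$$\xi_n(x)=T+\Phi^{-1}(p(x))-\Phi^{-1}(U_j),\qquad x\in C_j.$$
Outside $\mathbb X_n$, set $\xi_n=T+2p-1$. Then $B_x=\mathbf 1_{U_j<p(x)}$ on $C_j$. Condition (4) holds because $(\int_{C_j}f\,d\mathbf P)^2\le\pi(C_j)\int_{C_j}\ell f^2d\mathbf P$.

▷ *A test variable.* For the cells of $E$, define on $[0,1]$
$$D_j(u)=\min\big(b_j^+u,\ y_j,\ b_j^-(1-u)\big),\qquad f_j=1+\theta D_j'.$$
Then $D_j(p)\ge y$ on $C_j$. The function $f_j$ is a positive nonincreasing probability density, bounded by $M_j=1+\theta b_j^+$. The sloping parts of $D_j$ have lengths at most $y_j/b_j^\pm$. By convexity of $\phi$,
$$\sum_j\int_0^1\phi(f_j)\le\theta\,\Xi.\tag{13}$$

Take finitely many cells of $E$. With $j$ ranging over these cells, put
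$$G=\prod_jf_j(U_j),\qquad G_j=\frac G{f_j(U_j)},\qquad d\mathbb Q=G\,d\mathbb P,\qquad\kappa=\min_j\mathbb Q(\alpha M_jG_j\le1).$$
Let $\chi=\min(1,\alpha G)$. Then $\mathbb E[\chi\mid U_j]=F_j(f_j(U_j))$, where $F_j(u)=\mathbb E\min(1,\alpha uG_j)$. On $[0,M_j]$, the slope of $F_j$ is at least
$$\alpha\,\mathbb E[G_j\mathbf 1_{\alpha M_jG_j\le1}]\ge\alpha\kappa.$$
So $F_j\circ f_j-\alpha\kappa f_j$ is nonincreasing. Two nonincreasing functions of $U_j$ have nonnegative covariance. Thus, for $x\in C_j$,
$$\operatorname{Cov}(\chi,B_x)\ge\alpha\kappa\operatorname{Cov}(f_j(U_j),B_x)=\alpha\kappa\theta D_j(p(x))\ge\kappa\theta\,c(x).$$
Outside the chosen cells, the covariance is zero.

As $\mathbb E\chi\le\alpha$, the variable $\chi+\eta(1-\chi)$ has mean $\alpha$ for some $\eta\in[0,\alpha]$. Use it in (3), and let the finite family of cells exhaust $E$. If $\kappa\ge\kappa_0$ for all finite families, we get
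$$W(\alpha)\ge(1-\alpha)\kappa_0\theta\int_Ec\,d\mathbf P.\tag{14}$$

▷ *First part.* Take $\varepsilon=1$, $M=1/\alpha$, $\theta=1/5000$ and $N=\alpha^{-1/2}$. Put
$$\beta=\phi(N)/N=L/2-1+e^{-L/2}.$$
Then $\beta\ge(L+1)/32$, as one sees by comparing the values at $L=\log2$ and the derivatives. So (12) gives $\Xi\le24(L+1)\le768\beta$. Among the two subsets of $\{c>0\}$ defined by $1+b^+\le N$ and by $1+b^+>N$, let $E$ be one that carries at least half of $\int c\,d\mathbf P$.

In the first case, $M_j\le N$. The function $\phi(u)/u$ increases on $[1,\infty)$, and $\mathbb E\phi(G_j)\le\theta\Xi$ by (13). Hence
$$\mathbb Q(\alpha M_jG_j>1)\le\mathbb Q(G_j>N)\le\theta\Xi/\beta\le768\theta.$$

In the second case, $\psi_+(b_j^+)\ge\beta$, so $\sum_jy_j\le768$. Total variation distance is subadditive over products, which gives $\mathbb E(G_j-1)_+\le\theta\sum_iy_i$. Also $\alpha M_j\le\alpha+\theta(1-\alpha)\le2/3$. Hence
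$$\mathbb Q(\alpha M_jG_j>1)\le\mathbb Q(G_j>3/2)\le3\,\mathbb E(G_j-1)_+\le2304\theta.$$

In both cases $\kappa\ge1/2$, and (14) gives $W(\alpha)\ge\frac1{40000}\int c\,d\mathbf P$.

▷ *Second part.* Take $E=\{c>0\}$, $M=1/\delta$ and $\varepsilon=(17s_0/L)^{1/4}$. If $\varepsilon\ge1/5$, the claim is trivial. Otherwise take $\theta=1-5\varepsilon$. Since $\theta(1+\varepsilon)^3\le1-2\varepsilon$, Inequality (12) yields
$$\theta\Xi+\log M\le(1-2\varepsilon)L+17s_0\varepsilon^{-3}=(1-\varepsilon)L.$$
Under $\mathbb Q$, the variable $\log G_j$ is a sum of independent terms, and its mean is at most $\theta\Xi$. The elementary inequality $t^2\le(2+t_+)(t-1+e^{-t})$ gives $u\log^2u\le(2+\log M)\phi(u)$ for $0<u\le M$. By (13), the variance of $\log G_j$ is then at most $2s_0L$. Chebyshev's inequality gives
$$1-\kappa\le\max_j\mathbb Q(\log G_j>L-\log M)\le\frac{2s_0}{\varepsilon^2L}\le\varepsilon.$$
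Finally, $\alpha\le1/L\le\varepsilon$, so the factor in (14) is at least $1-7\varepsilon$. As $7\cdot17^{1/4}<15$, the result follows. ∎

### Proof of Proposition 5.2

**Lemma 8.2.** *Let $\alpha\le1/2$. Then $L+1\le\frac92z_\alpha^2$. Let $v\in\mathcal G$ be a unit vector and $A=\{v>\Phi^{-1}(1-\alpha)\}$. If $t=\langle v,Z_x\rangle\ge0$, then*
$$\operatorname{Cov}(\mathbf 1_A,B_x)\ge\tfrac13\,\alpha\,\tau(x)\min(1,z_\alpha t).$$

*Proof.* The normal hazard rate at $u\ge0$ is at most $1+u$, so $L\le z_\alpha+z_\alpha^2/2$. Together with $z_\alpha\ge2/3$, this gives the first claim.

For fixed $t$, view the covariance as a function of $p$. Its derivative $\mathbb P(A\mid Z_x=\Phi^{-1}(1-p))-\alpha$ is nonincreasing, and it vanishes at $0$ and $1$. By concavity, it is at least $2\tau(x)$ times its value at $p=1/2$. On $A$, we have $v>0$ and
$$\mathbb P(Z_x>0\mid v)\ge\Phi(tv)\ge\tfrac12+\tfrac13\min(1,tv).$$
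The event $\{v>z_\alpha\}\subset A$ has probability $\alpha/2$. The value at $1/2$ is therefore at least $\frac\alpha6\min(1,z_\alpha t)$. ∎

The first inequality in (8) follows from the lemma with $E=\{x:\langle v,Z_x\rangle>0\}$. The second is Proposition 4.1. For the third, we solve a semidefinite problem and round its solution with random signs, in the spirit of [15].

▷ *Choice of $\ell$.* Let $z=z_\alpha$, $r=3z/2$ and $\eta>0$. Define
$$\Psi(y)=\frac{2r\sqrt{y+\eta}}{1+r\sqrt{y+\eta}},\qquad y\ge0.$$
This function is concave, with a positive bounded derivative, and
$$\min(1,r\sqrt y)\le\Psi(y)\le3\min(1,z\sqrt y)+3z\sqrt\eta.$$
The positive operators $\Sigma$ on $\mathcal G$ with trace at most 1 form a convex set, which is sequentially compact in the weak operator topology. By dominated convergence, one of them maximizes $\int\Psi(y_x)\,d\mathbf P$, where $y_x=\langle\Sigma Z_x,Z_x\rangle$. Differentiating along the segment from $\Sigma$ to $v\otimes v$, for a unit vector $v$, gives
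$$\int\Psi'(y_x)\langle v,Z_x\rangle^2\,d\mathbf P\le\Lambda:=\int\Psi'(y_x)y_x\,d\mathbf P.$$
Here $\Lambda>0$, since otherwise summing over an orthonormal basis would give $\int\Psi'(y_x)\,d\mathbf P=0$. By (6), $\ell(x)=\Lambda/\Psi'(y_x)$ is a correlation volume.

Let $c$ be feasible for this $\ell$, and put $k=\mathrm{kl}(p+c/\alpha,p)/(L+1)$. By (10), $\int\Psi'(y)(k-y)\,d\mathbf P\le0$. Pinsker's inequality, Lemma 8.2 and concavity give
$$c/\alpha\le\min(1,r\sqrt k)\le\Psi(k)\le\Psi(y)+\Psi'(y)(k-y).$$
Consequently,
$$\Delta_n^\star(\alpha)/\alpha\le3\int\min(1,z\sqrt{y_x})\,d\mathbf P+3z\sqrt\eta.\tag{15}$$

▷ *Rounding.* Diagonalize $\Sigma=\sum_i\lambda_i\,e_i\otimes e_i$. Let $v=\sum_i\varepsilon_i\sqrt{\lambda_i}\,e_i$, with independent symmetric signs $\varepsilon_i$. Then $\|v\|\le1$. Moreover $\langle v,Z_x\rangle=\sqrt{y_x}\,X$, where $X$ is symmetric, $\mathbb EX^2=1$ and $\mathbb EX^4\le3$.

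From $\min(1,|X|)\ge\frac23X^2-\frac19X^4$, we get $\mathbb E\min(1,X_+)\ge1/6$. Therefore
$$\mathbb E\min(1,z\langle v,Z_x\rangle_+)\ge\tfrac16\min(1,z\sqrt{y_x}).$$
The integral in (15) is thus at most $6K_n(z)$. Letting $\eta\to0$ proves (8).

▷ *Nonnegative correlations.* Let $\chi$ be a nondecreasing function of $S_n(E)$ that attains the maximum in (3) for this variable. Fix $x$. The process $(Z_y-\rho(x,y)Z_x)_y$ is independent of $Z_x$, and $\rho\ge0$. So $\mathbb E[\chi\mid Z_x]$ is nondecreasing in $Z_x$, and $\operatorname{Cov}(\chi,B_x)\ge0$. It follows that
$$\Delta_{S_n}(\alpha)\ge\operatorname{Cov}(S_n,\chi)\ge\operatorname{Cov}(S_n(E),\chi)=\Delta_{S_n(E)}(\alpha).\qquad∎$$

### Proof of Proposition 6.1

Put $s=\nu+d/2$ and $\varsigma=h^\nu$. Let $w>0$ solve
$$w^2\max(h,\varsigma,w)=Lh^d\varsigma^2,\tag{16}$$
and put $b=\max(\varsigma,w)$. The minimum in the statement equals $\min(1,w)$. By Proposition 4.1, it suffices to bound $\Delta_n^\star$ from above and $\Delta_{S_n}$ from below.

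▷ *Preliminaries.* The reproducing kernel Hilbert space of the prior is $H^s(\mathbb R^d)$, with an equivalent norm $\|\cdot\|$. Let $\mathcal H_n$ be the subspace of functions that vanish on the design. The functions $x\mapsto\sigma_n(x)\langle v,Z_x\rangle$ with $\|v\|\le1$ are exactly the restrictions of the unit ball of $\mathcal H_n$. In particular, $\sigma_n(x)$ is the norm of evaluation at $x$ on $\mathcal H_n$, and $|m_n-g|\le\|g\|\sigma_n$.

For small $h$, the sampling inequalities of [3] state that every $f\in\mathcal H_n$ satisfies
$$\|f\|_{L^2(\mathbb X)}\lesssim h^s\|f\|,\qquad\|f\|_{L^\infty(\mathbb X)}\lesssim\varsigma\|f\|.$$
Hence $\sigma_n\lesssim\varsigma$.

Let $y=|g-T|$. Cover $\{g=T\}\cap\mathbb X$ by finitely many cubes, on each of which some partial derivative of $g$ is bounded away from zero, and integrate in that direction. For cubes $Q$ of side $r\le1$, this gives
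$$\mathbf P(Q\cap\{y\le t\})\lesssim r^{d-1}\min(r,t)\quad(t>0),\qquad\mathbf P(T-t\le g\le T)\gtrsim t\quad(0<t\le1).\tag{17}$$

▷ *A correlation volume.* Let $(Q_k)$ be a grid of cubes of side $h$. Let $\zeta_k$ be translated and rescaled copies of a smooth compactly supported cutoff, with $\zeta_k=1$ on $Q_k$. We use the standard localization estimate
$$\sum_k\|\zeta_kF\|^2\lesssim\|F\|^2+h^{-2s}\|F\|_{L^2(\mathbb R^d)}^2.$$
For integer orders it follows from Leibniz's rule, and in general from interpolation.

Let $f\in\mathcal H_n$, and let $F$ be the Stein extension of $f|_{\mathbb X}$. This extension is bounded on both $L^2$ and $H^s$ ([20, Chapter VI] and interpolation). The right side above is then $\lesssim\|f\|^2$. Each $\zeta_kF$ belongs to $\mathcal H_n$ and equals $f$ on $Q_k\cap\mathbb X$, so $|f|\le\sigma_n\|\zeta_kF\|$ there. Consequently,
$$\sum_k\ \sup_{x\in Q_k\cap\mathbb X_n}\langle v,Z_x\rangle^2\lesssim1\qquad(\|v\|=1).$$
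Set $\omega=(b^2+y^2)^{-1}$. By (17),
$$\int\omega\,d\mathbf P\lesssim1/b,\qquad\int_{Q_k}\omega\,d\mathbf P\lesssim h^{d-1}\min(h,b)/b^2.$$
By (6), the function $\ell=Ch^{d-1}\min(h,b)/(b^2\omega)$ is a correlation volume for a suitable constant $C$.

▷ *Upper bound.* Let $c$ be feasible for this $\ell$, and put $k=\mathrm{kl}(p+c/\alpha,p)$. From (10) and (16),
$$\varsigma^2\int k\omega\,d\mathbf P\lesssim w^2/b.$$
For $\lambda>0$, the variational formula for relative entropy gives
$$\lambda c/\alpha\le k+\log\mathbb Ee^{\lambda(B_x-p)}\le k+\lambda^2e^{\lambda-a^2/2}.$$
Choose $\lambda=\theta(1+a^2)/4$, with $\theta=w/b\le1$. Since $y/\sigma_n\le|a|+\|g\|$ and $\sigma_n\lesssim\varsigma$,
$$\frac c\alpha\lesssim\frac{k/\theta+\theta}{1+a^2}\lesssim\Big(\frac k\theta+\theta\Big)\frac{\varsigma^2}{\varsigma^2+y^2}.$$
On $\{y>w\}$, the last fraction is at most $2\varsigma^2\omega$. On $\{y\le w\}$, we use $c/\alpha\le1$ and (17). Thus
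$$\frac1\alpha\int c\,d\mathbf P\lesssim w+\frac{w^2}{b\theta}+\frac{\theta\varsigma^2}b\lesssim w.$$
The left side is also at most 1, so $\Delta_n^\star(\alpha)\lesssim\alpha\min(1,w)$.

▷ *A direction for the lower bound.* Let $\varsigma\le t\le\min(1,b)$ and $N=\max(h,t)/h^d$. Consider the band $\{T-t\le g\le T\}\cap\mathbb X$. Its $2h$-neighbourhood in $\mathbb X$ has volume $\lesssim\max(h,t)$, so it contains $\lesssim N$ design points.

Remove from the band the balls of radius $\eta h$ around the design points, where $\eta\le1$. By (17), the mass removed is
$$\lesssim N(\eta h)^{d-1}\min(h,t)=\eta^{d-1}t.$$
Since $d\ge2$, we can fix $\eta$ so that the remaining set $F_t$ satisfies $\mathbf P(F_t)\gtrsim t$.

There are $\lesssim N$ cubes meeting $F_t$ in a grid of side $\eta h/(2\sqrt d)$. For each of them, take a rescaled nonnegative smooth cutoff, equal to 1 on the cube and supported in its double. Each cutoff belongs to $\mathcal H_n$ and has norm $\lesssim1/\varsigma$. Hence $\sigma_n\gtrsim\varsigma$ on $F_t$. By bounded overlap for integer orders and interpolation, the sum of the cutoffs has norm $\lesssim\sqrt N/\varsigma$.

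This sum provides a unit vector $v\in\mathcal G$ such that $\langle v,Z_x\rangle\ge0$ on $\mathbb X_n$ and $\langle v,Z_x\rangle\gtrsim N^{-1/2}$ on $F_t$. By (16), $L/N\ge w^2/\varsigma^2$. On $F_t$, we therefore have
$$\sqrt L\,\langle v,Z_x\rangle\ge c_1w/\varsigma,\qquad-C_1t/\varsigma\le a(x)\le\|g\|,\tag{18}$$
with positive constants independent of $t$. Let $A=\{v>\Phi^{-1}(1-\alpha)\}$. By Lemma 8.2, all the covariances $\operatorname{Cov}(\mathbf 1_A,B_x)$ are nonnegative.

▷ *Lower bound.* First take $t=\varsigma$. Then $\tau\gtrsim1$ on $F_t$, and Lemma 8.2 gives $\Delta_{S_n}(\alpha)\gtrsim\alpha\min(\varsigma,w)$. This suffices when $w\le K\varsigma$, for any fixed $K$.

Suppose now that $w>K\varsigma$, and take $t=\min(1,w/K)$. Equation (16) gives $L\ge K^2$. If $K$ is a large enough constant, then $\Phi^{-1}(1-\alpha)\ge\sqrt L$. By (18), for $x\in F_t$ and on $A$,
$$a(x)+\langle v,Z_x\rangle v\ge(c_1-C_1/K)\,w/\varsigma\ge\|g\|+1.$$
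Thus $\mathbb P(B_x=1\mid A)\ge\Phi(\|g\|+1)$, whereas $p(x)\le\Phi(\|g\|)$. It follows that
$$\Delta_{S_n}(\alpha)\gtrsim\alpha\,\mathbf P(F_t)\gtrsim\alpha\min(1,w).$$

▷ *The order of $\Delta_{R_n}$.* We have $\tau\gtrsim1$ on $F_\varsigma$, and $\tau\le e^{-a^2/2}\lesssim\varsigma^2/(\varsigma^2+y^2)$ on $\mathbb X_n$. By (17), $\int\tau\,d\mathbf P\asymp\varsigma=n^{-\nu/d}$. The last claim follows from
$$\min(\alpha,1-\alpha)\,\tau\le\min(\alpha,p)-\alpha p\le\tau.\qquad∎$$
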